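# Almost surely safe platooning from noisy measurements: a necessary and sufficient condition on the sensors

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines which sensors allow a platoon on a curved multi-lane road to avoid every collision with probability one when white noise corrupts both the dynamics and the measurements. Accelerations and yaw rates are unrestricted in size, and the safe set satisfies an inward-pointing condition. The first contribution is a separation theorem for arbitrary locally bounded sensors: a safe output feedback exists if and only if, for the *uncontrolled* vehicles, the measurements can announce the first collision just before it occurs. The controller is a centralized additive term that uses no information about the location of the danger. The second contribution is a sharp threshold. Range sensors with a monotone response $f(d)$ permit safety exactly when $\int_\delta^1f^2/\ln(1/\delta)$ is unbounded as $\delta\to0$. For the longitudinal loop with radar and acceleration feedforward, this condition gives a decentralized safe controller whose error moments are bounded uniformly in time and platoon length. When the condition fails, keeping a link in formation carries a collision risk that no actuator can remove.

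## I. Introduction

Platoons of connected and automated vehicles save road space and energy by driving close together, which leaves little room for error. Barrier methods protect the remaining margin with a feedback that grows as the margin shrinks. Chen, Tang, Johansson and Mårtensson [1] used the constructive barrier feedback of [2] in this way to form platoons on curved multi-lane roads. Their guarantee assumes exact measurements, and they leave measurement errors as a problem for future work.

Earlier results on safety under noise divide according to what is measured. With the exact state, reciprocal barrier functions give safety with probability one despite white disturbances [3], [4]. With white measurement noise, the available guarantees are weaker. They hold with probability $1-\varepsilon$ [3], over a finite horizon [5], or pointwise in time [6]. Related work on credit risk shows that the hitting time of a diffusion comes as a surprise when it is observed through a regular noisy channel [7], [8]. We know of no published characterization of the sensors for which output feedback can achieve safety with probability one.

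This paper gives such a characterization for a class of nonlinear systems that includes nonholonomic platoons. It assumes unrestricted inputs, nondegenerate disturbances on those inputs, and an inward-pointing condition on the safe set. Theorem 1 shows that collisions can be avoided exactly when they can be announced in open loop. A question about all output feedbacks thus becomes a detection question in which no control appears.

Theorem 2 answers the detection question, apart from a critical case, for monotone proximity sensors of product form. Infinite signal energy on a collision course is not sufficient, because the energy must also pay for not knowing the collision time. Theorem 3 treats formation keeping in the longitudinal loop on both sides of the threshold.

Several tools come from other fields. Blind search through control actions appears in universal adaptive control [9] and in randomized robot strategies [10]. Our detector is a scan statistic of the kind studied in [11]. The impossibility proofs view a mixture of likelihood ratios as a Gaussian multiplicative chaos [12], [13], and one of them adapts the truncated second moment method of [14].

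Section II collects preliminaries and Section III states the problem. Section IV describes the controller, Section V gives the results, and Section VI applies them to specific sensors. Section VII concludes. All proofs are in the Appendix.

## II. Preliminary

### A. Constructive barrier feedback

In [1], [2] the input is split as $u=u^n+u^c$. The nominal part $u^n$ tracks the formation. The safety part $u^c$ is proportional to the *divergent flow* $\dot d/d$ of a safety distance $d$. Its integral is a multiple of $\ln d$, so bounded forces cannot close the distance in finite time. According to [1], the flow may be read from optical flow or estimated from a distance measurement. We keep the additive structure, but allow any dependence on past measurements.

### B. Changes of measure

Write $\mathcal E(N)=\exp(N-\frac12\langle N\rangle)$ for a continuous local martingale $N$ with $N_0=0$. The following facts are classical; see [15, Chs. 6–7].

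**Lemma 1.** *Let $B$ be a Brownian motion, let $b$ be progressively measurable with $\int_0^H|b|^2\mathrm dt<\infty$ almost surely, and set $\tilde B=B+\int b\,\mathrm dt$.*

1. *Given the information at time zero, the law of $\tilde B$ on $[0,H]$ is absolutely continuous with respect to Wiener measure. The two are equivalent if $b$ is deterministic.*
2. *If $\int_0^H|b|^2\mathrm dt$ is bounded by a constant, then $\tilde B$ is a Brownian motion under the equivalent measure with density $\mathcal E(-\int b^\top\mathrm dB)_H$.*

We also use the maximal inequality for the supermartingale $\mathcal E(\beta N)$:
$$\mathbb P\big(\exists t:\ N_t>\tfrac\beta2\langle N\rangle_t+y\big)\le e^{-\beta y},\qquad \beta,y>0.\tag{1}$$

## III. Problem formulation

Consider the system and sensor
$$\dot q=\Phi(q,\eta),\qquad \mathrm d\eta=u\,\mathrm dt+\Sigma\,\mathrm dW,\qquad \mathrm dY=g(q,\eta)\,\mathrm dt+\mathrm dV,\tag{2}$$
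with $Y(0)=0$. The map $\Phi$ is continuous, and Lipschitz in $q$ uniformly for bounded $\eta\in\mathbb R^l$. The matrix $\Sigma$ is invertible. The standard Brownian motions $W,V$ and the initial value of $x=(q,\eta)$ are independent.

The safe set $\mathcal C$ is open, and the initial state has any given distribution on $\mathcal C\times\mathbb R^l$. The vector-valued sensor $g$ is Borel and bounded on compact subsets of $\mathcal C\times\mathbb R^l$. The *collision time* $T\in(0,\infty]$ is the first time at which $q$ reaches $\partial\mathcal C$. We call $Y$ the *record* and write $\mathbb Q$ for Wiener measure on records.

Two instances of (2) are of interest.

*The platoon.* For $n$ vehicles, $q$ collects the positions $\mathbf p_i\in\mathbb R^2$ and $\eta$ collects the speeds and headings, with
$$\dot{\mathbf p}_i=v_i(\cos\theta_i,\sin\theta_i)^\top.\tag{3}$$
This is the kinematic model of [1] with disturbances, and with yaw rate in place of curvature as the steering input.

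*The link.* In [1], longitudinal control acts on virtual vehicles with arc lengths $s_i$ along the road and commanded accelerations $a_i^r$. Add independent white disturbances of equal intensity to these accelerations. Keep the feedforward of [1] by writing $a_i^r=a_{i-1}^r-u_i$. Each safety distance $d=s_{i-1}-s_i-\epsilon_s$, with margin $\epsilon_s$, then obeys
$$\dot d=\nu,\qquad \mathrm d\nu=u\,\mathrm dt+\sigma\,\mathrm dW,\qquad \mathcal C=(0,\infty).\tag{4}$$

**Assumption 1.** There are $r,\bar M>0$ with the following property. Every $q\in\mathcal C$ has an open neighborhood $O(q)\subset\mathcal C$ and a vector $\bar\eta(q)$ with $|\bar\eta(q)|\le\bar M$, such that a motion starting in $O(q)$ with $|\eta(t)-\bar\eta(q)|\le r$ stays in $\mathcal C$ for $r$ time units.

By passing to a countable subcover, we take $O$ and $\bar\eta$ measurable in $q$. The link satisfies the assumption with $\bar\eta=1$. So does the safe set of [1],
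$$s_{i-1}-s_i>\epsilon_s,\qquad|\tilde y_i|<w-\epsilon_w,$$
where $\tilde y_i$ is the lateral offset, on a non-overlapping road of half-width $w$ whose curvature is Lipschitz and at most $1/w$ in magnitude. To see this, choose speeds and headings that give $\dot s_i=n+1-i$ and a unit lateral velocity toward the center line. Obstacles and all-pairs separation are also allowed whenever $\mathcal C$ satisfies a uniform interior cone condition.

A *controller* is a progressively measurable functional $u(t,Y)$ such that $\int_0^H|u|^2\mathrm dt<\infty$ for all $H$ and $\mathbb Q$-almost every record. It may have any memory and any amplitude. Solutions are understood in the weak sense, up to collision or explosion. Their law is unique while the state stays in a compact subset of $\mathcal C\times\mathbb R^l$. Indeed, Lemma 1 removes the drift $g$, and the state is a functional of $(x(0),W,Y)$.

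A controller is *safe* if, almost surely, the solution exists and satisfies $q(t)\in\mathcal C$ for all $t\ge0$. By Lemma 1, no uniformly bounded controller is safe if the uncontrolled system can collide.

An *alarm rule* is a stopping time of the record. Its *alarm time* is the time at which it fires if this is strictly before $T$, and is $\infty$ otherwise.

**Definition 1.** The sensor *announces collisions* if, for $u\equiv0$, there are alarm rules $\alpha_m$ whose alarm times converge to $T$ in probability, in the topology of $[0,\infty]$.

Replacing $\alpha_m$ by $\alpha_m\wedge m$, we always assume $\alpha_m\le m$. The next assumption is used only for the explicit thresholds.

**Assumption 2.** The system is the platoon or the link, and $\mathcal C$ is connected. The safety distances $d_1(q),\dots,d_K(q)$ are $C^1$ near $\bar{\mathcal C}$, are positive in $\mathcal C$, and have nonzero gradient where they vanish. At least one vanishes at every boundary point, and exactly one vanishes at some boundary point. The sensor has the channels
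$$g_k=f(d_k)\,c(\dot d_k),\qquad k=1,\dots,K,\tag{5}$$
and possibly further channels that are bounded on bounded sets. The function $f$ is nonincreasing on $(0,\infty)$ and positive on $(0,1)$. The function $c$ is continuous on $\mathbb R$ and positive on $(-\infty,0)$.

We speak of a *range sensor* when $c\equiv1$. For a closing speed $v>0$, define
$$\ell=\limsup_{\delta\to0}\frac{\int_\delta^1f(y)^2\,\mathrm dy}{\ln(1/\delta)},\qquad\Lambda(v)=\frac{\ell\,c(-v)^2}{v}.\tag{6}$$
Thus $\Lambda(v)$ is the signal energy received per unit of logarithmic time to contact.

**Problem 1.** Under Assumption 1, characterize the sensors that admit a safe controller. For these sensors, construct a safety term that can be added to a nominal controller.

## IV. Safe controller design

### A. Alarm-triggered barrier feedback

Suppose that the rules $\alpha_m$ announce collisions. The safety term has stages $j=1,2,\dots$, which monitor the record in parallel. Stage $j$ has a rule $\alpha_{m_j}$, an impulse $\pi_j\in\mathbb R^l$ and a duration $\delta_j>0$. It fires at most once. If $j$ is the highest stage that has fired by time $t$, and it fired at $t_j$, set
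$$u^c(t)=\frac{\pi_j}{\delta_j}\,\mathbf 1\{t<t_j+\delta_j\}.\tag{7}$$
Before any stage fires, $u^c=0$. The input is $u=u^n+u^c$. Each stage is tuned to intercept the collision that the lower stages would leave.

### B. Joint lateral and longitudinal design

Let $u^n$ be any *bounded sampled* controller. This means that it is uniformly bounded and constant between periodic sampling times, with values that are Borel functions of the past record. Put
$$\pi_j=\xi_j-\xi_{j-1},\tag{8}$$
where $\xi_0=0$ and $\xi_1,\xi_2,\dots$ are standard Gaussian vectors, independent of each other and of $(x(0),W,V)$.

Each pulse withdraws the previous trial offset of $\eta$ and tries a new one. A bad trial may hasten the collision, but that collision is announced as well, so there is time for another trial. The randomness is removed at the end of the proof.

### C. Decentralized longitudinal design

For the link, suppose that the sensor includes a radar channel proportional to $d$. A stable linear observer, driven by this channel and by $u$ and started at $(d^*,0)$, gives estimates $(\hat d,\hat\nu)$. Here $d^*>0$ is the desired distance. With $\lambda_1,\lambda_2>0$, take
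$$u^n=-\lambda_1\lambda_2(\hat d-d^*)-(\lambda_1+\lambda_2)\hat\nu,\qquad\pi_j=1.\tag{9}$$
Every pulse is now a braking action. A vehicle uses only its own record and its predecessor's commanded acceleration.

## V. Safety and stability analysis

The first lemma shows that announcing rules are silent on pure noise and remain valid under feedback.

**Lemma 2.** *Let Assumption 1 hold and let the rules $\alpha_m$ announce collisions.*

1. *For every $H$, $\mathbb Q(\alpha_m\le H)\to0$.*
2. *Under any adapted input that is almost surely bounded on bounded subsets of $[0,T)$, the alarm times converge in probability to the collision time of the controlled system.*

For either design, let $\mathcal S_j$ be the loop with only the stages $1,\dots,j$, and let $T_j$ be its collision time. All these loops use the same initial state, noises and impulses. From now on, $t_j$ is the alarm time of stage $j$ in $\mathcal S_{j-1}$. The loop $\mathcal S_j$ agrees with $\mathcal S_{j-1}$ until $t_j$, and afterwards receives only $u^n$ and pulse $j$. Each loop is defined pathwise, because the nominal controller is either sampled or linear.

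Fix $\varepsilon\in(0,1)$ and put $\varepsilon_j=\varepsilon2^{-j}$. Stage $j$ *succeeds* if $t_j<\infty$ and the following hold.

- **(a)** If $T_{j-1}<\infty$, then $T_{j-1}-t_j+|x(T_{j-1})-x(t_j)|<\varepsilon_j$ in $\mathcal S_{j-1}$. Otherwise $t_j>1/\varepsilon_j$.
- **(b)** If $j\ge2$ and $t_{j-1}+\delta_{j-1}<T_{j-1}$, then $t_j>t_{j-1}+\delta_{j-1}$.
- **(c)** In $\mathcal S_j$, the position stays in $O(q(t_j))$ during $[t_j,t_j+\delta_j]$.

Let $J$ be the last stage that fails, with $J=0$ if none does.

**Lemma 3.** *Under the hypotheses of Lemma 2, and for either design, the numbers $m_j,\delta_j$ can be chosen so that:*

1. *$u^n+u^c$ is a controller for each fixed sequence of impulses, and $\mathbb P(J\ge j)\le\varepsilon2^{1-j}$ for $j\ge1$;*
2. *almost surely, $t_{j+1}>t_j+\delta_j$ for all $j>J$, and the full loop has a collision-free solution on $[0,t_\infty)$, where $t_\infty=\lim t_j$. For $j>J$, this solution agrees with $\mathcal S_{j-1}$ on $[0,t_j]$.*

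Both lemmas are proved in Appendix A. They lead to the main result.

**Theorem 1.** *Consider (2) under Assumption 1, with a given initial distribution. The following are equivalent.*

1. *A safe controller exists.*
2. *The sensor announces collisions.*
3. *For every bounded sampled $u^n$ and every $\varepsilon\in(0,1)$, there is a term (7) with deterministic impulses such that $u^n+u^c$ is safe. Moreover, with probability at least $1-\varepsilon$, each pulse before time $1/\varepsilon$ starts less than $\varepsilon$ before a collision that would occur without further intervention.*

The proof is in Appendix B. The next theorem makes the condition explicit.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every initial distribution:*

1. *if $\Lambda(v)>2$ for all $v>0$, a safe controller exists;*
2. *if $\Lambda(v)<2$ for some $v>0$, no controller is safe;*
3. *for a range sensor, a safe controller exists if and only if $\ell=\infty$.*

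The proof is in Appendix C. The last theorem concerns formation keeping over an infinite horizon.

**Theorem 3.** *Consider the link model (4).*

1. *Suppose that each link has a radar channel of a common gain and a sensor that announces collisions, and that the initial link states are bounded by a common constant. Then (7), (9) can be tuned, with identical nominal controllers, so that almost surely no link ever collides. For every $\kappa\ge1$,*
$$\sup_{t\ge0}\mathbb E\big[|d_i(t)-d^*|^\kappa+|\nu_i(t)|^\kappa\big]\le C_\kappa,$$
*with $C_\kappa$ independent of the link $i$ and of $n$. On each link, with probability at least $1-\varepsilon$, every pulse starts less than $\varepsilon$ before a collision that would otherwise occur.*

2. *Consider a single link with a range sensor that satisfies Assumption 2 with $\ell<\infty$. For $M\ge1$, let $A_k$ be the event that the solution exists and satisfies $1/M\le d\le M$, $|\nu|\le M$ throughout $[k,k+1]$. For each $p>0$ there is $\psi>0$, independent of the controller and of $k$, such that*
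$$\mathbb P(A_k\mid\mathcal F_k)\ge p\quad\Longrightarrow\quad\mathbb P(\text{collision in }(k,k+1]\mid\mathcal F_k)\ge\psi,$$
*where $\mathcal F_k$ is the history up to time $k$. Consequently, under every controller, $N^{-1}\sum_{k<N}\mathbf 1_{A_k}\to0$ almost surely.*

The proof is in Appendix D.

## VI. Examples

The table applies Theorem 2 to several sensors. The gain $\gamma>0$ is the reciprocal of the noise amplitude.

| Channel | Meaning | $\Lambda(v)$ | Safe controller |
|---|---|---|---|
| $\gamma(1-d)$ | range, constant absolute error | $0$ | none |
| $-\gamma\ln d$ | range, constant relative error | $0$ | none |
| $\gamma/\sqrt d$ | borderline range sensor | $\gamma^2/v$ | none |
| $\gamma/d$ | apparent size or disparity | $\infty$ | exists |
| $-\gamma\dot d/d$ | divergent flow | $\infty$ | exists |
| $\gamma\sqrt{\lvert\dot d\rvert/d}$ | square root of the flow | $\gamma^2$ | exists if $\gamma>\sqrt2$, none if $\gamma<\sqrt2$ |

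The two ways of obtaining the divergent flow mentioned in [1] are therefore not equivalent under white noise. A direct measurement suffices at every noise level. A distance measurement with constant absolute or relative error never suffices, however it is processed. The third sensor delivers infinite energy on every collision course and still fails.

The proof of Theorem 2, item 1, uses only a lower bound on the signal near a collision. Hence the single scalar channel $\gamma/\min_kd_k$ also makes safe control of the whole platoon possible, although it does not label the endangered vehicle or the road edge.

## VII. Conclusion

For the systems (2) with an inward-pointing safe set, safety with probability one is equivalent to the ability to announce collisions in open loop. For monotone range sensors this is the explicit condition $\ell=\infty$. In the longitudinal loop with radar, the same condition separates safe formation keeping from an unavoidable collision risk.

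These are limits of what is possible. The stage parameters come from limiting arguments, the pulses have no uniform amplitude bound, and the successful sensors in Theorem 2 are singular at the constraint boundary. Open questions include the case $\min_v\Lambda(v)=2$, the least risk attainable with a given actuator, and a decentralized version of the joint design.

## Appendix

The letter $C$ denotes constants that may change from line to line.

### A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2, item 1.* From any initial state, some continuous path $\eta(\cdot)$ keeps $q$ in $\mathcal C$ on $[0,H+1]$. It moves to $\bar\eta(q)$ before the position leaves $O(q)$, holds that value for $r$ time units, and repeats. All uniformly close paths also keep $q$ in $\mathcal C$. Hence $\mathbb P(T>H+1)>0$ for $u\equiv0$.

Given a state path in this event, the record on $[0,H]$ is $V$ plus a bounded deterministic drift. By Lemma 1, the law of the record conditioned on $\{T>H+1\}$ is equivalent to $\mathbb Q$ on $[0,H]$. Since $\mathbb P(\alpha_m\le H,\ T>H+1)\to0$, the claim follows.

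*Proof of Lemma 2, item 2.* Set $u=0$ from time $T$ on, and put $\tilde W=W+\int\Sigma^{-1}u\,\mathrm dt$. The state, the collision time and the alarm times are the same functionals of $(x(0),\tilde W,V)$ as they are of $(x(0),W,V)$ in open loop.

Convergence in Definition 1 means that, for all $H,e>0$, two events have vanishing probability. One is that $T\le H$ with no earlier alarm. The other is that an alarm occurs by time $(T\wedge H)-e$. Both depend only on $[0,H]$. By the absolute continuity in Lemma 1, their probabilities vanish under the input as well. ∎

*Proof of Lemma 3.* Suppose that stages $1,\dots,j-1$ have been chosen. Lemma 2 applies to $\mathcal S_{j-1}$, whose state is continuous up to $T_{j-1}$. We can therefore choose $m_j$ so that $t_j<\infty$, (a) and (b) hold with probability at least $1-\varepsilon_j/2$, and so that $\mathbb Q(\alpha_{m_j}\le j)\le2^{-j}$.

On each sample path with $t_j<\infty$, the variable $\eta$ stays bounded during pulse $j$, uniformly in $\delta_j\le1$. The displacement of $q$ during the pulse thus tends to zero with $\delta_j$. Choose $\delta_j$ so that the probability that $t_j<\infty$ and (c) fails is at most $\varepsilon_j/2$.

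A union bound gives the tail of $J$. By Borel–Cantelli, on $\mathbb Q$-almost every record only finitely many stages fire in each bounded interval. Hence $u^n+u^c$ is a controller.

For $j>J$, condition (c) gives $t_j+\delta_j<T_j$. Condition (b) for stage $j+1$ then gives $t_{j+1}>t_j+\delta_j$. The trajectories of $\mathcal S_{j-1}$ on $[0,t_j]$, $j>J$, are therefore consistent and collision-free. On the resulting record, each stage $j>J$ fires exactly at $t_j$. So this trajectory solves the full loop on $[0,t_\infty)$. It is adapted, being an almost sure limit of adapted processes. ∎

### B. Proof of Theorem 1

Item 3 clearly implies item 1.

*Item 1 implies item 2.* Let $u$ be safe. Let $\alpha_m$ be the first time at which $\int_0^t|u(s,Y)|^2\mathrm ds=m$, capped at $m$. Along the safe solution, $g$ is bounded on bounded intervals. By Lemma 1, the input energy is therefore finite at all times.

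Lemma 1 also gives an equivalent measure under which
$$\tilde W_t=W_t+\int_0^{t\wedge\alpha_m}\Sigma^{-1}u\,\mathrm ds$$
and $V$ are independent Brownian motions, independent of $x(0)$, whose law is unchanged. The uncontrolled system driven by $(\tilde W,V)$ has the same state and record as the safe loop on $[0,\alpha_m]$. Hence, in open loop, $\alpha_m<T$ almost surely.

Now fix a rational $t$. In open loop, the law of the record on $[0,t]$, restricted to $\{T>t\}$, is absolutely continuous with respect to $\mathbb Q$. So $\int_0^t|u(s,Y)|^2\mathrm ds<\infty$ on this event, and $\alpha_m>t$ for large $m$. It follows that $\alpha_m\to T$ almost surely.

*Item 2 implies item 3.* Use the impulses (8) and the parameters of Lemma 3. We show that $t_\infty=\infty$ almost surely.

Let $\mathcal G_j$ be generated by $x(0)$, the whole paths $W,V$, and $\xi_1,\dots,\xi_j$. The time $t_j$ and the state $(q_j,\eta_j)$ of $\mathcal S_{j-1}$ at $t_j$ are $\mathcal G_{j-1}$-measurable. Define
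$$E_j=\{t_j<\infty,\ |\eta_j-\xi_{j-1}+\xi_j-\bar\eta(q_j)|\le r/2\}\in\mathcal G_j.$$
For $j>J$, exactly one complete pulse occurs in $[t_j,t_{j+1}]$, so
$$(\eta_{j+1}-\xi_j)-(\eta_j-\xi_{j-1})=\int_{t_j}^{t_{j+1}}u^n\,\mathrm dt+\Sigma(W_{t_{j+1}}-W_{t_j}).$$
On $\{t_\infty<\infty\}$, summation shows that $\eta_j-\xi_{j-1}$ is bounded in $j$. Then $\mathbb P(E_j\mid\mathcal G_{j-1})$ is the Gaussian measure of a ball of radius $r/2$ with bounded center, so it is bounded below. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_j$ occur, almost surely on $\{t_\infty<\infty\}$.

Fix such a sample path. Since $u^n$ is bounded and $W$ is uniformly continuous on $[0,t_\infty+r]$, there is $\varrho\in(0,r]$ such that these two terms change $\eta$ by at most $r/2$ over any subinterval of length at most $\varrho$.

Let $j>J$ and suppose that $E_j$ occurs. In $\mathcal S_j$, the pulse ends inside $O(q_j)$ by (c). From then until $t_j+\varrho$ we have $|\eta-\bar\eta(q_j)|\le r$. Assumption 1 gives $T_j\ge t_j+\varrho$, and (a) gives
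$$t_{j+1}\ge\min\{t_j+\varrho-\varepsilon_{j+1},\ 1/\varepsilon_{j+1}\}.$$
This holds for infinitely many $j$, which contradicts $t_\infty<\infty$.

By Fubini's theorem, almost every fixed sequence $(\xi_j)$ gives a safe controller. Since $\mathbb P(J\ge1)\le\varepsilon$, one of these sequences has $J=0$ with conditional probability at least $1-\varepsilon$. On that event, (a) gives the assertion about the pulses. ∎

### C. Proof of Theorem 2

By Theorem 1 it suffices to study $u\equiv0$. Item 3 follows from items 1 and 2, because $\Lambda(v)=\ell/v$ for a range sensor.

Both models satisfy Hörmander's condition. In (3), bracketing the drift with $\partial_{v_i}$ and then with $\partial_{\theta_i}$ gives both position directions. By [16], the state, continued beyond $T$, has a density that is smooth in $(t,x)$ for $t>0$. Let $\mathcal K\subset\bar{\mathcal C}\times\mathbb R^l$ be compact and let $0<H_0<H$. The set $\mathcal K\cap\{d_k\le y\}$ has volume $O(y)$, so
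$$\mathbb P\big(x(t)\in\mathcal K,\ d_k(t)\le y\big)\le Cy,\qquad t\in[H_0,H].\tag{10}$$

*Proof of item 1.* We first exclude grazing collisions by Bulinskaya's classical argument. Suppose that $2H_0\le T\le H$, that the state stays in $\mathcal K$ up to $T$, and that $d_k(T)=\dot d_k(T)=0$. Fix $e>0$. For all small $\delta$, the last point $t\in\delta\mathbb N$ before $T$ has $d_k(t)\le e\delta$. By (10), a union bound and Fatou's lemma, this event has probability at most $CHe$, hence zero. So, almost surely on $\{T<\infty\}$, some $k$ has $d_k(T)=0$ and $v:=-\dot d_k(T)>0$.

Choose $y_m\to0$ along which the upper limit in (6) is attained. Choose $r_m\to0$ so slowly that $I_m=\int_{y_m}^{r_m}f^2$ satisfies $I_m/\ln(1/y_m)\to\ell$. Consider the statistics
$$X(k,\bar v,\tau)=\sqrt{\bar v/I_m}\int_{\tau-r_m/\bar v}^{\tau-y_m/\bar v}f\big(\bar v(\tau-t)\big)\,\mathrm dY_k(t).$$
Here $\bar v$ ranges over the first $R_m$ positive rationals, and $\tau$ ranges over the multiples of $y_m/(2\bar v)$ in $[r_m/\bar v,R_m]$. Let $R_m\to\infty$ so slowly that the longest window tends to zero and the number of statistics is $N_m=y_m^{-1-o(1)}$. The rule $\alpha_m$ fires at the first end of a window with $X\ge\sqrt{2\ln N_m}+1$.

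Each kernel has unit $L^2$ norm, so the noise part of each statistic is standard Gaussian. All noise parts are at most $\sqrt{2\ln N_m}$, except with probability at most $(4\pi\ln N_m)^{-1/2}$. On $[0,(T\wedge H)-e]$ the signal is bounded, so the signal parts tend to zero uniformly by Cauchy–Schwarz. The probability of an alarm in this interval therefore tends to zero.

Now condition on a state path with $T<\infty$, and take $k,v$ as above. Choose a rational $\bar v>v$ and $c_0\in(0,c(-v))$ with $\ell c_0^2/\bar v>2$. Near $T$ we have $d_k(t)\le\bar v(T-t)$ and $c(\dot d_k)\ge c_0$.

Let $\tau$ be the first grid point with $\tau\ge T$. Its window ends strictly before $T$. For large $m$, monotonicity of $f$ gives $g_k\ge c_0f(\bar v(\tau-t))$ on that window. The signal part is thus at least $c_0\sqrt{I_m/\bar v}$, which exceeds the threshold by an amount tending to infinity. The noise part is still standard Gaussian, since $V$ is independent of the state. An alarm therefore occurs before $T$ with probability tending to one, and the sensor announces collisions.

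*Proof of item 2.* Choose $0<v_-<v<v_+$ so that $c_1=\max_{[-v_+,-v_-]}c$ satisfies $\ell c_1^2/v_-<2$. Take a boundary point at which only $d_k$ vanishes.

From every initial state, some continuous path $\eta(\cdot)$ leads through $\mathcal C$ to this point and crosses the boundary with $\dot d_k=-v$. Indeed, $\mathcal C$ is open and connected, and either model can follow any polygonal path by stopping at its corners. By transversality, nearby paths collide nearby at nearly the same speed. Hence, for suitable constants $0<b<\min(H_0,1/v_+)$, $H$ and $C_0$, and a compact $\mathcal K$, the following event $G$ has positive probability:

- $H_0\le T\le H$, and the state stays in $\mathcal K$ up to $T$;
- $d_k(T)=0$, and $-\dot d_k\in[v_-,v_+]$ on $[T-b,T]$;
- $|g(t)|\le F(T-t)$ for $t<T$, where $F(s)=c_1f(v_-s)\mathbf 1\{s\le b\}+C_0$.

By (10), the law of $T$ restricted to $G$ has a bounded density. The function $F$ is nonincreasing, and by (6) there is $a\in(0,1)$ such that
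$$\int_s^HF^2\le2a\ln(C/s),\qquad0<s\le H.\tag{11}$$
Since $sF(s)^2/2\le\int_{s/2}^sF^2$, we also have
$$F(s)\le C_e\,s^{-1/2-e}\quad\text{for every }e>0\text{ and }0<s\le H.\tag{12}$$

Fix a state path in $G$. For $t<T$, the density of the record on $[0,t]$ with respect to $\mathbb Q$ is $L_t=\mathcal E(\int g^\top\mathrm dY)_t$. Choose $a'\in(a,1)$ and define
$$B_s=\{L_t\le R(T-t)^{-a'}\text{ for all }t\le T-s\},\qquad B=\bigcap_{s>0}B_s.$$
Under the true conditional law, $\ln L=N+\frac12\langle N\rangle$ with $N=\int g^\top\mathrm dV$. Apply (1) with $\beta=a'/a-1$ and use (11). This gives a constant $R$ such that $B$ has conditional probability at least $1/2$ for every path in $G$. Thus $\mathbb P(G\cap B)>0$.

For $0<s<H_0$, let $Z_s(Y)$ be the average of $\mathbf 1_G\mathbf 1_{B_s}L_{T-s}$ over the state path, with the record held fixed. We claim that
$$\sup_s\mathbb E_{\mathbb Q}Z_s^2<\infty.\tag{13}$$
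Take two state paths in $G$ and mark the second by primes. By symmetry, assume $\Delta=T'-T>0$. Choose $\kappa>1$ with $\kappa a'<1$, and put $\zeta=\max\{0,T-\max(s,\Delta^\kappa)\}$. On $B_s$ we have $L_\zeta\le C\Delta^{-\kappa a'}$. Moreover,
$$\mathbb E_{\mathbb Q}\big[L_{T-s}L'_{T'-s}\,\big|\,Y|_{[0,\zeta]}\big]=L_\zeta L'_\zeta\exp\int_\zeta^{T-s}g^\top g'\,\mathrm dt.$$
The exponent is at most $F(\Delta)\int_0^{\Delta^\kappa\wedge H}F$. This is bounded, by (12) with $e$ small, because $\kappa>1$. Since $\mathbb E_{\mathbb Q}L'_\zeta=1$, we obtain
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{B_s}L_{T-s}L'_{T'-s}\big]\le C\Delta^{-\kappa a'}.$$
The right side is integrable over two independent paths, because $T$ has a bounded density on $G$ and $\kappa a'<1$. This proves (13).

For any alarm rule $\alpha$, Cauchy–Schwarz now gives
$$\mathbb P(G\cap B,\ \alpha<T)\le\sup_s\mathbb E_{\mathbb Q}\big[Z_s\mathbf 1\{\alpha\le H\}\big]\le C\sqrt{\mathbb Q(\alpha\le H)}.$$
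Along an announcing sequence, the left side would tend to $\mathbb P(G\cap B)>0$, while the right side would tend to zero by Lemma 2. So the sensor does not announce collisions. ∎

### D. Proof of Theorem 3

*Proof of item 1.* By (4), each link can be analyzed separately. Let $(d^n,\nu^n)$ be the nominal linear loop, continued through $d^n\le0$. The estimation error does not depend on $u^c$. Hence $d=d^n+z$, where
$$\dot z=-\lambda_1z+\mu,\qquad\dot\mu=-\lambda_2\mu+u^c,\qquad z(0)=\mu(0)=0.$$
The process $d^n$ approaches a stationary ergodic Gaussian process of positive variance, so $\liminf_{t\to\infty}d^n=-\infty$. With finitely many pulses, $z\to0$. Thus every $T_j$ is finite almost surely.

At a collision, $d=0$ and $\nu\le0$. For $j>J$, condition (a) therefore gives $\nu+\lambda_1d\le1+\lambda_1$ at time $t_j$. Writing $\chi=\nu^n+\lambda_1d^n$, we get $\mu(t_j)\le1+\lambda_1+|\chi(t_j)|$.

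Only one unit pulse occurs in $[t_j,t_{j+1}]$, and at most $J$ pulses occur before $t_{J+1}$. Hence, for $t<t_\infty$,
$$0\le\mu(t)\le J+2+\lambda_1+\sup_{s\le t}e^{-\lambda_2(t-s)}|\chi(s)|.\tag{14}$$
If $t_\infty$ were finite, then $\mu(t_j)\ge e^{-\lambda_2t_\infty}(j-J-1)$ would contradict (14). So the link is safe.

The nominal loop is stable and linear, with bounded initial data. All moments of $\sup_{[k,k+1]}|\chi|$ are therefore bounded uniformly in $k$. Summing over unit intervals with exponential weights, and using the geometric tail of $J$, we find that the right side of (14) has all moments bounded uniformly in $t$. The same follows for $z$ and $\dot z$, and hence for $d$ and $\nu$. None of these bounds depends on $i$ or $n$. The last assertion is (a) on $\{J=0\}$.

*Proof of item 2.* After conditioning on $\mathcal F_k$, we may take $k=0$ and $\mathbb P(A_0)\ge p$. Let $S$ be the exit time from the box that defines $A_0$, capped at $1$.

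We first construct colliding trajectories with the same record. Let $v>2M+1$ be large, to be fixed below. Choose smooth functions $h,\phi$ that vanish near $0$, with $h\ge0$ and $0\le\phi\le1$ on $[0,\frac12]$, and with
$$h(t)=-(v+M)(t-\tfrac12),\qquad\phi(t)=1,\qquad t\in[\tfrac12,1].$$
For $b<1/(2M)$ and $e\in[0,b/2]$, put $d^e=d+h+e\phi$. On $[\frac12,S]$ this distance decreases at speed at least $v$. On $A_0$ it reaches zero before time $1$.

Fix $\delta<b/2$, and let $\tau^e$ be the first time at which $d^e=\delta$, capped at $S$. Write $g^e=g(d^e,\dot d^e)$ and define
$$L^e_t=\mathcal E\Big(\int(g^e-g)^\top\mathrm dV-\sigma^{-1}\!\int(\ddot h+e\ddot\phi)\,\mathrm dW\Big)_{t\wedge\tau^e}.$$
By Lemma 1, under the density $L_1^e$ the process $d^e$ solves the closed loop up to $\tau^e$, with the unchanged record and input. The time $\tau^e$ is a stopping time of $(d^e,\dot d^e)$. Uniqueness in law gives
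$$\mathbb P(d\text{ reaches }\delta\text{ by time }1)\ge\mathbb E[\mathbf 1_{A_0}L_1^e].\tag{15}$$

Next we bound the fluctuations of $L^e$ during the final approach. When $t<\tau^e$ and $d^e<1$, we have $|g^e-g|\le F(d^e)$ with $F=f+C_v$, where $C_v$ does not depend on $b$. The function $\int_y^1F^2-(\ell+1)\ln(1/y)$ tends to $-\infty$ as $y\to0$. Take $b$ to be a maximizer of it on $(0,1/(4M)]$. Then, for $0<y\le b$,
$$\int_y^bF^2\le(\ell+1)\ln\frac by,\qquad F(y)^2\le\frac{2(\ell+1)}y\ln\frac{2b}y.$$
The second bound follows from the first by monotonicity. For $0<\Delta\le b/2$, these bounds give
$$\int_0^bF(y)F(y+\Delta)\,\mathrm dy\le F(\Delta)\int_0^\Delta F+\int_\Delta^bF^2\le C_1\ln\frac{2b}\Delta,$$
where $C_1$ depends only on $\ell$.

Let $\rho$ be the first time at which $d+h=b/2$, capped at $S$, and put $D^e=L_1^e/L_\rho^e$. Then $\mathbb E[D^e\mid\mathcal F_\rho]=1$. After $\rho$, only the integral against $V$ contributes. Changing variables from time to distance in its cross variation gives
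$$\mathbb E[D^eD^{e'}\mid\mathcal F_\rho]\le\big(2b/|e-e'|\big)^{C_1/v}.$$
Let $\Theta\subset[0,b/2]$ be any $\mathcal F_\rho$-measurable set. When its length is at least $b/4$, the conditional variance of the mean of $D^e$ over $\Theta$ is at most
$$16\iint_{[0,1/2]^2}\Big(\big(2/|y-y'|\big)^{C_1/v}-1\Big)\mathrm dy\,\mathrm dy'.$$
This tends to zero as $v\to\infty$. By Chebyshev's inequality, we can fix $v$ so that the mean is below $1/2$ with conditional probability at most $p/4$.

Up to $\rho$, the integrands in $L^e$ are bounded independently of $e$, $\delta$ and the controller. By Chebyshev's and Markov's inequalities, there is $\lambda>0$, independent of them as well, such that $\Theta=\{e:L_\rho^e\ge\lambda\}$ has length at least $b/4$ with probability at least $1-p/4$.

With probability at least $p/2$, the event $A_0$ therefore holds and the mean of $L_1^e$ over $[0,b/2]$ is at least $\lambda/4$. Averaging (15) over $e$ and letting $\delta\to0$ proves the bound with $\psi=p\lambda/8$.

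Finally, put $p_k=\mathbb P(A_k\mid\mathcal F_k)$. The first collision lies in at most one interval, so $\sum_k\mathbb P(p_k\ge p)\le1/\psi$ for every $p>0$. Hence $p_k\to0$ almost surely. The strong law for the bounded martingale differences $\mathbf 1_{A_k}-p_k$ gives the last assertion. ∎

## References

[1] X. Chen, Z. Tang, K. H. Johansson and J. Mårtensson, "Safe platooning control of connected and autonomous vehicles on curved multi-lane roads," arXiv:2502.10180, 2025.

[2] Z. Tang, R. Cunha, T. Hamel and C. Silvestre, "Constructive barrier feedback for collision avoidance in leader-follower formation control," *Proc. IEEE Conf. Decision and Control*, 2023.

[3] A. Clark, "Control barrier functions for stochastic systems," *Automatica*, vol. 130, 109688, 2021.

[4] O. So, A. Clark and C. Fan, "Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold," arXiv:2312.02430, 2023.

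[5] R. Lin and M. Egerstedt, "Stochastic control barrier functions under state estimation: From Euclidean space to Lie groups," arXiv:2601.16198, 2026.

[6] H. Paudel and J. Borquez, "Estimation-aware reachability," arXiv:2611.23830, 2026.

[7] D. Duffie and D. Lando, "Term structures of credit spreads with incomplete accounting information," *Econometrica*, vol. 69, 2001.

[8] U. Çetin, "On absolutely continuous compensators and nonlinear filtering equations in default risk models," arXiv:1205.1154, 2012.

[9] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, vol. 6, 1985.

[10] M. Erdmann, "Randomization in robot tasks," *Int. J. Robotics Research*, vol. 11, 1992.

[11] E. Arias-Castro, D. L. Donoho and X. Huo, "Near-optimal detection of geometric objects by fast multiscale methods," *IEEE Trans. Information Theory*, vol. 51, 2005.

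[12] J.-P. Kahane, "Sur le chaos multiplicatif," *Ann. Sci. Math. Québec*, vol. 9, 1985.

[13] A. Shamov, "On Gaussian multiplicative chaos," *J. Functional Analysis*, vol. 270, 2016.

[14] N. Berestycki, "An elementary approach to Gaussian multiplicative chaos," *Electronic Communications in Probability*, vol. 22, 2017.

[15] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[16] L. Hörmander, "Hypoelliptic second order differential equations," *Acta Mathematica*, vol. 119, 1967.
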